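# Private Coupled Descent: A Short Convergence Proof by Tracking the Remaining Squared Steps

Claude

*Autonomous unpublished manuscript*

*Abstract*—Faes and Amir Haeri analyze a proximal alternating method for vertical federated learning that adds privacy noise to a shared score. Their main theorem bounds the stationarity error under noise and gives convergence of the whole sequence without it. The second assertion is referred to the abstract Kurdyka–Łojasiewicz convergence theory. We prove the theorem (Thm. 1) from two elementary lemmas and the Łojasiewicz inequality at one point. The first lemma gives the stationarity bound with explicit constants. The second gives convergence from a single monotone quantity: the truncated distance to a cluster point, minus a power of the sum of the remaining squared steps. It needs no trapping induction, no uniformization over the cluster set, and no recurrence between consecutive step lengths.

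*Index Terms*—Differential privacy, vertical federated learning, proximal alternating minimization, Łojasiewicz inequality.

## I. INTRODUCTION

In vertical federated learning, several parties fit one model from different features of the same samples. In Private Coupled Descent [1], each party takes proximal-gradient steps using a noisy copy of a common score. The main result, [1, Thm. 2], says that the squared gradient mapping falls at rate $1/K$ to a floor set by the noise, and that the noiseless iterates converge to a critical point.

Convergence is the harder assertion, because descent makes the step lengths only square-summable. The proof in [1] passes this difficulty to [2], [3], where two obstacles are overcome. The Łojasiewicz inequality is local, so the iterates must be shown to remain where it applies. It also controls the objective after a step, whereas telescoping needs the objective before the step.

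Both obstacles can be avoided. We replace the objective gap by the sum of the remaining squared steps. One step changes this sum by exactly its own square, so the index shift costs only a constant. We also truncate the distance to a cluster point, so that steps ending far from that point need no estimate.

*a) Contributions:*

1. **A direct proof** of all parts of [1, Thm. 2] (Sec. IV), using no lemma of [1] and no abstract convergence theorem.
2. **Explicit constants.** The proof in [1] obtains its bound up to constants that absorb the party count $P$. We display that factor and show that it cannot be dropped (Example 1). We treat both sequential and parallel updates. The latter require a joint Lipschitz constant (Example 2).
3. **Two by-products.** Under Gaussian noise without clipping bias, a subsequence converges almost surely to a critical point. The proof also covers projection onto orthonormal factors (Prop. 1).

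## II. RELATED WORK

*a) Inexact proximal gradients:* The proof in [1], like that in [4], bounds the noisy gradient mapping and converts it to the exact one by nonexpansiveness. Comparing with the exact step that was not taken is an idea we borrow from [5], [6]. Our version uses only quadratic growth at that step, which also holds under the nonconvex constraint of Proposition 1.

*b) Nonconvex alternating minimization:* Łojasiewicz's argument was adapted to descent methods in [7] and to proximal schemes in [2], [3]. Table I lists the devices these last two proofs use. Recent treatments still use the induction [8] or the recurrence [9]. Our simplification lies mainly in removing them. The results of [2], [3] allow general desingularizing functions, while we use the power form that the semi-algebraic hypothesis of [1] supplies.

The closest precedent for Lemma 2 is a continuous-time lemma of Feireisl and Simondon [10, Lemma 7.1], which deduces integrability from a power bound on a tail integral of squares. Our integral comparison is the one behind Dini's test for series remainders [11]. The truncation condenses the classical observation that leaving a ball costs length.

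**TABLE I. From square-summable steps to convergence.**

| | locality handled by | index shift handled by |
|---|---|---|
| [2] | induction trapping the iterates in a ball | arithmetic–geometric mean recurrence |
| [3] | uniformizing the inequality on the cluster set | arithmetic–geometric mean recurrence |
| This work | truncating the distance | the identity $T_k=s_k^2+T_{k+1}$ |

## III. SETUP

*a) Coupled objective:* Party $p\in\{1,\dots,P\}$ holds a block $\theta_p$, consisting of factor matrices and a core $Z_p$. It contributes a multilinear score $t_p(\theta_p)\in\mathbb R^m$. The label holder has a residual $F\in\mathbb R^{m\times C}$ and variables $(q,d)$, which enter only through $w=dq$. With $x=(\theta,w)$ and $t=\sum_p t_p$, the objective is
$$
\mathcal L(x)=H(x)+\sum_p g_p(\theta_p),\qquad H(x)=\|F-t(\theta)w^\top\|^2,\qquad g_p(\theta_p)=\lambda_p\|Z_p\|_1,
$$
where $\lambda_p>0$. Unmarked norms are Euclidean or Frobenius. Put $\mathcal L^0=\mathcal L(x^0)$ and $\mathcal L^*=\inf\mathcal L\ge0$.

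*b) Coupling-noise iteration:* In round $k$, party $p$ works at a point $x^{k,p}$. In the *sequential* order of [3], this is $x^k$ with blocks $1,\dots,p-1$ already updated. In the *parallel* order it is $x^k$.

The party sees the score at that point shifted by $n+\beta$. The noise $n\sim\mathcal N(0,\sigma^2I_m)$ is drawn afresh at each broadcast. The clipping bias $\beta$ is fixed before the draw, and $b$ denotes a bound on $\|\beta\|$. The party therefore uses a gradient $v_p+e_p$ in place of $v_p=\nabla_{\theta_p}H(x^{k,p})$. Suppressing $k$ where convenient, define
$$
\Phi_p(u)=g_p(u)+\langle v_p,u-\theta_p^k\rangle+\frac{\|u-\theta_p^k\|^2}{2\eta_p}.
$$
The actual and the exact proximal-gradient steps are
$$
\theta_p^{k+1}\in\arg\min_u\{\Phi_p(u)+\langle e_p,u\rangle\},\qquad y_p=\arg\min_u\Phi_p(u).
$$
The active block is exact: $w^k$ minimizes $H(\theta^k,\cdot)$ for every $k\ge0$. Thus $\nabla_wH(x^k)=0$, and the gradient mapping is $\mathcal G^k=((\theta_p^k-y_p)/\eta_p)_p$. Write
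$$
r_k=\|\theta^k-y\|,\qquad s_k=\|\theta^{k+1}-\theta^k\|,\qquad e^k=(e_p)_p,\qquad \hat x^k=(\theta^{k+1},w^k).
$$
With $\eta=\min_p\eta_p$, we have $\eta\|\mathcal G^k\|\le r_k$.

**Assumption 1** (after [1]).

(i) *The iterates stay in a fixed product of compact convex sets, with $|d|\le D$, $\|q\|\le Q$ and $\|\partial t_p/\partial\theta_p\|_{\rm op}\le B$. On this set the gradient of $H$ is $L_p$-Lipschitz in the variables updated together. These are $\theta_p$ in the sequential order, and all of $\theta$, with a common constant, in the parallel order.*

(ii) *$\gamma:=\min_p(1/\eta_p-L_p)>0$.*

(iii) *$\mathcal L$ is semi-algebraic.*

(iv) *$\inf_k\|t(\theta^k)\|>0$.*

Condition (iv) is weaker than the normalization of the score assumed in [1]. Only Theorem 1(a) uses it.

*c) Preliminaries:* A point $x$ is *critical* if $0\in\partial\mathcal L(x)$, where $\partial$ is the limiting subdifferential. Since $\mathcal L$ is continuous on its closed domain, $\partial\mathcal L$ has closed graph.

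The Kurdyka–Łojasiewicz hypothesis (iii) enters in the following form [12, Thm. 3.1]. If $\mathcal L$ is semi-algebraic and continuous on its closed domain, then each critical point $\bar x$ has a neighborhood $\mathcal U$ and constants $C_0>0$, $\alpha\in[0,1)$ with
$$
|\mathcal L(x)-\mathcal L(\bar x)|^\alpha\le C_0\operatorname{dist}(0,\partial\mathcal L(x))\qquad(x\in \mathcal U\cap\operatorname{dom}\mathcal L).\tag{1}
$$
After shrinking $\mathcal U$ so that the gap is at most one, we may increase $\alpha$. We take $\alpha\ge1/2$.

Finally, $\nabla_tH=2(\|w\|^2t-Fw)$ gives $e_p=2\|w^k\|^2(\partial t_p/\partial\theta_p)^\top(n+\beta)$. With $\kappa=2BD^2Q^2$, as in [1], it follows that
$$
\|e_p\|\le\kappa\|n+\beta\|,\qquad \mathbb E\|e^k\|^2\le P\kappa^2(m\sigma^2+b^2).\tag{2}
$$

## IV. PRIVATE COUPLED DESCENT

The first lemma describes one round. The second concerns an arbitrary sequence.

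**Lemma 1** (One round). *Under Assumption 1(i)–(ii), there is a constant $M$ such that, for every realization of the noise,*
$$
\mathcal L(x^{k+1})\le\mathcal L(\hat x^k)\le\mathcal L(x^k)-\frac\gamma2(r_k^2+s_k^2)+\frac2\gamma\|e^k\|^2,\tag{3}
$$
$$
\operatorname{dist}(0,\partial\mathcal L(\hat x^k))\le Ms_k+\|e^k\|.\tag{4}
$$

*Proof.* The function $\Phi_p$ is strongly convex with modulus $1/\eta_p\ge\gamma$, so
$$
\Phi_p(u)-\Phi_p(y_p)\ge\frac\gamma2\|u-y_p\|^2\quad\text{for all }u.\tag{5}
$$
Let $\delta=\Phi_p(\theta_p^{k+1})-\Phi_p(y_p)$. Minimality of the actual step and (5) give
$$
\delta\le\langle e_p,y_p-\theta_p^{k+1}\rangle\le\|e_p\|\sqrt{2\delta/\gamma},
$$
so $\delta\le2\|e_p\|^2/\gamma$. Together with (5) at $u=\theta_p^k$, this yields
$$
\Phi_p(\theta_p^{k+1})\le g_p(\theta_p^k)-\frac\gamma2\|\theta_p^k-y_p\|^2+\frac2\gamma\|e_p\|^2.
$$
The descent lemma, applied block by block in the sequential order and once in the parallel order, gives
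$$
\mathcal L(\hat x^k)\le H(x^k)+\sum_p\Phi_p(\theta_p^{k+1})-\frac\gamma2s_k^2.
$$
The last two displays prove (3), since updating $w$ cannot increase $\mathcal L$.

By first-order optimality of the actual step and of $w^k$, the set $\partial\mathcal L(\hat x^k)$ contains the vector with blocks
$$
\nabla_{\theta_p}H(\hat x^k)-\nabla_{\theta_p}H(x^{k,p})-\frac{\theta_p^{k+1}-\theta_p^k}{\eta_p}-e_p,\qquad \nabla_wH(\hat x^k)-\nabla_wH(x^k).
$$
Both $x^{k,p}$ and $x^k$ lie within $s_k$ of $\hat x^k$, and the polynomial map $\nabla H$ is Lipschitz on bounded sets. This proves (4). $\square$

**Lemma 2** (Remaining squared steps). *Let a sequence $(\theta^k)$ have a cluster point $\bar\theta$, step lengths $s_k$, and finite tails $T_k=\sum_{j\ge k}s_j^2$. Suppose there are $R,C_1>0$ and $\alpha\in(0,1)$ such that, for all large $k$,*
$$
\|\theta^{k+1}-\bar\theta\|<R\quad\Longrightarrow\quad T_k^\alpha\le C_1s_k.
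$$
*Then $\theta^k\to\bar\theta$ and $\sum_ks_k<\infty$.*

*Proof.* Put $u_k=\min\{\|\theta^k-\bar\theta\|,R\}$ and $E_k=C_1T_k^{1-\alpha}/(1-\alpha)$, so that $E_k\downarrow0$. Let $k$ be large. If $\|\theta^{k+1}-\bar\theta\|<R$ and $s_k>0$, then
$$
u_k-u_{k+1}\le s_k\le\frac{C_1s_k^2}{T_k^\alpha}\le C_1\int_{T_{k+1}}^{T_k}z^{-\alpha}\,dz=E_k-E_{k+1}.\tag{6}
$$
Otherwise $u_k-u_{k+1}\le0$. Hence $u_k-E_k$ is eventually nondecreasing. It tends to zero along a subsequence, so eventually $u_k\le E_k$. Thus $\theta^k\to\bar\theta$. Now (6) applies to every late nonzero step, and summing it gives $\sum_ks_k<\infty$. $\square$

**Theorem 1** (Private Coupled Descent; [1, Thm. 2]). *Under Assumption 1, for every $K\ge1$,*
$$
\min_{k<K}\mathbb E\|\mathcal G^k\|^2\le\frac{2(\mathcal L^0-\mathcal L^*)}{\eta^2\gamma K}+\frac{4P\kappa^2(m\sigma^2+b^2)}{\eta^2\gamma^2}.\tag{7}
$$

(a) *If $\sigma=b=0$, the whole sequence $(x^k)$ converges to a critical point of $\mathcal L$.*

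(b) *If $\sigma>0$, put $\rho=2\kappa\sqrt{P(m\sigma^2+b^2)}/\gamma$. Once $K\ge2(\mathcal L^0-\mathcal L^*)/(\gamma\rho^2)$, some $k<K$ has stationarity residual $\mathbb E\,r_k^2\le2\rho^2$. If also $b=0$, then almost surely a subsequence converges to a critical point. In particular, the iterates enter the ball of radius $\rho=2\sqrt P\,\kappa\sigma\sqrt m/\gamma$ around that point.*

*Proof.* Sum (3) over $k<K$, take expectations, and use (2):
$$
\frac1K\sum_{k<K}\mathbb E(r_k^2+s_k^2)\le\frac{2(\mathcal L^0-\mathcal L^*)}{\gamma K}+\frac{4P\kappa^2(m\sigma^2+b^2)}{\gamma^2}.\tag{8}
$$
This proves (7) and the first assertion of (b).

(a) Here $e^k=0$, so (3) shows that $\mathcal L(x^k)$ is nonincreasing and $\sum_ks_k^2<\infty$. Choose a cluster point $\bar x=(\bar\theta,\bar w)$. Then $\mathcal L(x^k)\downarrow\mathcal L(\bar x)$, and $\bar x$ is critical by (4) and the closed graph. Summing (3) from $k+1$ onward gives
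$$
\frac\gamma2T_{k+1}\le\mathcal L(x^{k+1})-\mathcal L(\bar x)\le\mathcal L(\hat x^k)-\mathcal L(\bar x).
$$
By (iv), $w^k=F^\top t(\theta^k)/\|t(\theta^k)\|^2$ is a function of $\theta^k$ that is continuous at $\bar\theta$. Since $s_k\to0$, there is $R>0$ such that, for large $k$, the condition $\|\theta^{k+1}-\bar\theta\|<R$ puts $\hat x^k$ in $\mathcal U$. For these $k$, we use (1), (4), $s_k\le1$ and $2\alpha\ge1$ to get
$$
T_k^\alpha\le s_k^{2\alpha}+T_{k+1}^\alpha\le\bigl(1+(2/\gamma)^\alpha C_0M\bigr)s_k.
$$
Lemma 2 gives $\theta^k\to\bar\theta$, and then $w^k\to\bar w$.

(b) It remains to treat $b=0$. For each $N$, divide the rounds into consecutive groups of $N$. The events that all draws in a group have norm at most $1/N$ are independent and have the same positive probability. Almost surely, infinitely many occur for every $N$. On such a group $\|e^k\|=O(1/N)$. Since $\mathcal L$ is bounded on the iterates, summing (3) over the group finds a round with $s_k^2=O(1/N)$.

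We thus obtain a subsequence with $s_k\to0$ and $e^k\to0$. A further subsequence converges, and its limit is critical by (4). $\square$

## V. INSTANTIATION AND DISCUSSION

The proof is complete. This section compares the statement with [1] and extends it to constrained factors.

*a) The party count:* The inequality displayed in [1] has $4$ in place of our $2$, and no $P$. Its proof notes a factor $P$ and absorbs it into the constants, so (7) is an explicit form of what is proved there. In the parallel order, if $B$ bounds the Jacobian of the whole score, then $P$ disappears from (2) and (7) implies the displayed inequality verbatim. With only blockwise bounds, the factor is needed.

**Example 1.** Take $m=C=1$, $F=1$, $t_p=\theta_p=Z_p$, $\lambda_p=1$, $\theta_p^0=1/P$ and $\sigma=0$. Then $t=w=1$. We may take $\kappa=2$, $L_p=2P$ and $\eta_p=1/(4P)$, so that $\eta\gamma=1/2$.

Clipping each contribution at $1/(2P)$ gives $\beta=-1/2$, so $v_p=0$ and $e_p=-1$. The error cancels the shrinkage, and the iterates never move. The exact step is $y_p=1/P-\eta$, so $\|\mathcal G^k\|^2=P$ for all $k$. The floor without the factor $P$ equals $16$, and that bound fails for $P>16$ and large $K$.

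*b) The update order:* In the sequential order, each block of $\mathcal G^k$ is evaluated when its party moves, as in the blockwise proof of [1]. Evaluating all blocks at $x^k$ changes it by $O(s_k)$, because the proximal map is nonexpansive. By (8), that version also satisfies (7) up to a constant factor.

In the parallel order, blockwise Lipschitz constants do not suffice for (a).

**Example 2.** Take $P=10$, $F=(1,0)^\top$, $t_p=\theta_p=Z_p\in\mathbb R^2$, $\lambda_p=0.576$ and $\eta_p=0.625$, without noise or clipping. At $\theta_p=(0.08,\pm0.06)$ we have $\|t\|=1$, $w=0.8$ and $v_p=(-0.576,\pm0.768)$. The blockwise constant is $2w^2=1.28<1/\eta_p$.

The gradient step leads to $(0.44,\mp0.42)$, and thresholding at $0.36$ returns $(0.08,\mp0.06)$. The parallel iteration has period two.

*c) The original coordinates:* The pair $(q,d)$ is determined by $w$ only up to scale, so fix $\|q\|=1$ and $d\ge0$. In (a) we have $\bar w\ne0$. Otherwise $\nabla_\theta H(\bar x)=0$, criticality forces every core to vanish, and $t(\bar\theta)=0$ contradicts (iv). Hence $(q^k,d^k)=(w^k/\|w^k\|,\|w^k\|)$ converges too. The limit is critical in these coordinates by the chain rule.

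*d) Normalizing the broadcast:* We have used the error model $t+n+\beta$ of the analysis in [1]. If $\|t\|=1$, rescaling this vector to unit length moves it by at most $\|n+\beta\|$. The theorem then holds with $2\kappa$ in place of $\kappa$.

*e) Block-term regression with orthonormal factors:* The proof in [1] treats orthonormality as a hypothesis on the iterates. Ours allows it to be enforced. In the rank-$(L,L,1)$ model, $\theta_p=(U,V,Z)$ and $(t_p)_i=\langle U^\top X_iV,Z\rangle$, where $X_i$ is the party's data for sample $i$. Add to $g_p$ the indicator of $U^\top U=V^\top V=I$. The step then thresholds the core and replaces each factor by a nearest orthonormal matrix.

**Proposition 1** (Orthonormal factors). *Suppose the constants $L_p$ are valid on the convex hull of the orthonormal factors. Then Theorem 1 holds for this constrained objective and iteration, with the same constants.*

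*Proof.* The objective is still semi-algebraic and continuous on its closed domain. Convexity was used only for (5). Since $\Phi_p$ separates over $U,V,Z$, and the two factors play symmetric roles, it suffices to check (5) for $U$.

We first show that $\|\nabla_UH\|_{\rm op}\le L_p$. We have $\nabla_UH=\sum_i(\nabla_tH)_iX_iVZ^\top$. Given a unit vector $a$, choose a unit vector $h$ whose span contains $Z^\top a$. The matrix $V(I-hh^\top)$ is the midpoint of the orthonormal matrices $V$ and $V(I-2hh^\top)$, and it lies at distance one from $V$. Substituting it for $V$ makes $(\nabla_UH)a$ vanish. The Lipschitz bound therefore gives $\|(\nabla_UH)a\|\le L_p$.

On orthonormal matrices $W$, the $U$-part of $\Phi_p$ is a constant minus $\langle A,W\rangle$, where $A=U/\eta_p-\nabla_UH$. All singular values of $A$ are at least $\gamma$. Its polar decomposition $A=YS$ therefore has $S\succeq\gamma I$, and
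$$
\langle A,Y-W\rangle=\tfrac12\operatorname{tr}\bigl((W-Y)S(W-Y)^\top\bigr)\ge\frac\gamma2\|W-Y\|^2.
$$
This is (5). $\square$

The last display is a known error bound for the polar factor; see [13]. Re-orthonormalization by QR and least-squares refitting, both mentioned in [1], lie outside its proof and ours.

## VI. CONCLUSION

The convergence theorem for Private Coupled Descent follows from a one-round estimate and one monotone quantity. Summing the estimate gives the noise floor. Without noise, the Łojasiewicz inequality at a single cluster point bounds the remaining squared steps by a power of the current step, and this forces the whole sequence to converge.
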